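# SHARP SCENARIO BOUNDS FOR TWO-STAGE STOCHASTIC CONVEX PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

MANGASARIAN and ROSEN bounded the value of a two-stage convex program by replacing its random right-hand side $b$ with the mean. This paper determines, asymptotically in the dimension, how close such bounds can be guaranteed to be when $N$ conditional means are allowed. Suppose that $b$ has $m$ components and finite total variance $\sigma^2$, and that the marginal costs lie in a ball of radius $L$. Then for every $N$ there exist $N$ scenarios, independent of the costs, that enclose both the two-stage value and the wait-and-see value in intervals of length $[1+O(\log(2m)/m)]\,L\sigma N^{-2/m}$. The leading constant 1 is best possible as $m\to\infty$. Consequently the worst-case number of scenarios needed for length $\epsilon L\sigma$, $0<\epsilon<1$, is $\epsilon^{-m/2}$ up to a factor polynomial in $m$. We also find the asymptotically exact worst-case length when the components have prescribed standard deviations within a fixed ratio of one another. The results assert the existence of the scenarios and do not provide an efficient construction.

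---

THE SUBJECT of this paper† is the two-stage problem

$$\min_x E\gamma(b,x),\qquad \gamma(b,x)=\min_y\{\varphi(x)+\psi(y)\mid g(x)+h(y)\ge b\}.\tag{1}$$

Here $x$ is chosen from a convex set $K$ before the random demand $b$ is known, and $y$ is chosen afterwards. The vector $b$ lies in a closed convex set $\Omega\subset R^m$. Its components may be dependent. They have finite variances $\sigma_j^2$, and $\sigma^2=\sum\sigma_j^2>0$. Nonrandom components need not be counted in $m$.

† A prime denotes the transpose and $|\cdot|$ the Euclidean norm. The letter $C$ denotes absolute constants, and $C_\rho$ constants depending only on $\rho$. Their values may change from line to line. The minima in the programming problems are assumed to be attained.

Extending the linear results of MADANSKY,[11] Mangasarian and Rosen[13] proved in their Theorem 3 that

$$E\gamma[b,\bar x(Eb)]\ge\min_xE\gamma(b,x)\ge E\min_x\gamma(b,x)\ge\min_x\gamma(Eb,x),\tag{2}$$

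where $\bar x(Eb)$ minimizes $\gamma(Eb,x)$. They assumed $\varphi,\psi$ convex and continuous, and $g,h$ concave and continuous. The inequalities (2) say nothing about the distance between the bounds. We ask what distance can be guaranteed when the single scenario $Eb$ is replaced by $N$ scenarios.

Write $\alpha(b)=\min_x\gamma(b,x)$. We use two conditions.

**(A)** The functions $\alpha$ and $\gamma(\cdot,x)$, $x\in K$, are finite and convex on $\Omega$.

**(B)** Each of these functions becomes $L$-Lipschitz on $\Omega$ after subtraction of a suitable linear function.

The convexity in (A) follows from the hypotheses of reference 13 by Lemma 1 there. Condition (B) holds if the marginal costs of each function lie in some ball of radius $L$. No differentiability is required.

Refining (2) by conditional means is classical; see HUANG, ZIEMBA, and BEN-TAL[7] and the survey of MAGGIONI and SPINELLI.[12] The closest quantitative results known to us are the following.

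- Quantization gives an error of order $N^{-1/m}$ for Lipschitz costs and $N^{-2/m}$ for costs with Lipschitz gradient. LEMAIRE, MONTES, and PAGÈS[10] obtain the second order for convex Lipschitz costs when $m=1$ and the density is regular.
- For the uniform distribution on a cube, the order $N^{-2/m}$ for convex functions is due to KATSCHER, NOVAK, and PETRAS.[8] The recent estimate of BONITO et al. (reference 2, Lemma 2.4) has a constant of order $m$ on the unit cube, where $\sigma=(m/12)^{1/2}$.
- For bounded $b$ and $m\ge5$, BRONSHTEIN's entropy estimate[3] yields the order $N^{-2/m}$ for a random sample. A sample can be turned into a lower bound by projection in the convex order.[1]
- HINRICHS, NOVAK, and WOŹNIAKOWSKI[6] show that deterministic integration of bounded convex functions needs exponentially many points.

Our main concern is therefore the constant in front of $N^{-2/m}$. A factor $\kappa$ there multiplies the required number of scenarios by $\kappa^{m/2}$, so even an unspecified absolute constant leaves that number undetermined by an exponential factor. Under (A) and (B) we prove, for every distribution of finite variance and every $N$, that the factor can be taken to be $1+C\log(2m)/m$, in units of $L\sigma$. We also prove that it cannot in general be smaller than $[m/(m+2)]^{1/2}$. The constant $C$ is not optimized, so for small $m$ only the order is determined.

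The next section treats Jensen's inequality apart from any programming problem. The third section gives the improved form of (2), Theorem 3, and proves it sharp. The last section returns to the example of reference 13.

## SOME PRELIMINARY RESULTS

LET $\mathcal F$ be the class of convex 1-Lipschitz functions on $R^m$. For a finite nonnegative measure $\nu$ with finite second moment, let $|\nu|$ be its mass and $\bar\nu$ its mean, with $\bar\nu=0$ if $\nu=0$. For a scalar function $f$ and a vector function $v$ put

$$J(\nu,f)=\int[f(a)-f(\bar\nu)]\,d\nu,\qquad B(\nu,v)=\int v(a)'(a-\bar\nu)\,d\nu,$$

$$s(\nu)=\Big(|\nu|\int|a-\bar\nu|^2d\nu\Big)^{1/2}.$$

We wish to estimate

$$e_N(\mu)=\inf_{\mu=\mu_1+\cdots+\mu_N}\ \sup_{f\in\mathcal F}\ \sum_iJ(\mu_i,f),$$

where the *pieces* $\mu_i$ are nonnegative measures. All four quantities are homogeneous of degree one in the measure, and $e_N(\mu)\le e_1(\mu)\le s(\mu)$.

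LEMMA 1. *Let $f\in\mathcal F$, and let $v(a)$ be a measurable choice of subgradient of $f$.*

*(a) We have $0\le J(\nu,f)\le B(\nu,v)$. If $|\nu|=1$, then*

$$B(\nu,v)=\tfrac12\iint[v(a)-v(\tilde a)]'(a-\tilde a)\,d\nu(a)\,d\nu(\tilde a),\tag{3}$$

*and the integrand is nonnegative.*

*(b) If $\nu_1\le\nu\ne0$, then $J(\nu_1,f)\le J(\nu,f)$ and $s(\nu_1)\le(|\nu_1|/|\nu|)^{1/2}s(\nu)$.*

*(c) For each $\mu$ and $\eta>0$ there is a finitely supported $\mu^*$, with the same mass and mean and no larger component variances, such that $e_N(\mu)\le e_N(\mu^*)+\eta$.*

*Proof.* Part (a) follows from Jensen's inequality, the subgradient inequality, and the monotonicity of subgradients. The bound $J\le B$ is that of DRAGOMIR and GOH.[4]

For (b), convexity gives $J(\nu,f)\ge J(\nu_1,f)+J(\nu-\nu_1,f)$. Also $\int|a-\bar\nu_1|^2d\nu_1\le\int|a-\bar\nu|^2d\nu$.

For (c), choose a finite partition of $R^m$ whose restrictions $\nu_k$ of $\mu$ satisfy $\sum\int|a-\bar\nu_k|\,d\nu_k\le\eta$. Let $\mu^*$ put mass $|\nu_k|$ at $\bar\nu_k$. If pieces of $\mu^*$ have densities $w_i$, then the pieces $\sum_kw_i(\bar\nu_k)\nu_k$ of $\mu$ have the same masses and means. The two sums of $J$ differ by $\int f\,d(\mu-\mu^*)\le\eta$. ∎

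The following rough estimate will serve to dispose of small remainders. Its proof uses entropic optimal transport and a divergence identity similar to that behind FATHI's Stein kernels.[5]

LEMMA 2. *For all $m,N\ge1$, we have $e_N(\mu)\le Cm^2s(\mu)N^{-2/m}$.*

*Proof.* By Lemma 1(c) we may assume finite support. First let $\mu$ have probabilities $\pi_i>0$ at points $a_i$ with $|a_i|\le R$. For $\tau>0$ and $p\in[0,1]^m$ define

$$\Gamma(p)=\tau\log\sum_ie^{(a_i'p+u_i)/\tau},\qquad q_i(p)=e^{[a_i'p+u_i-\Gamma(p)]/\tau}.$$

Choose the numbers $u_i$ to minimize $\int\Gamma\,dp-\sum\pi_iu_i$. This expression is unchanged when a constant is added to all the $u_i$. When $\max u_i=0$ it is at least $\sum\pi_i|u_i|-R\sqrt m$. Hence a minimizer exists, and it satisfies $\int q_i\,dp=\pi_i$.

Regard $q(p)$ as a probability measure on the $a_i$. The function $\Gamma$ is convex, and $\nabla\Gamma(p)$ is the mean of $q(p)$, so $|\nabla\Gamma|\le R$. Take $f,v$ as in Lemma 1 and put $V(p)=\sum q_i(p)v(a_i)$. Differentiation gives $B[q(p),v]=\tau\operatorname{div}V(p)$. Since $|V|\le1$,

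$$\int B[q(p),v]\,dp\le2m\tau.\tag{4}$$

Divide the cube into $k^m$ equal cubes $Q$ with centers $p_Q$. Let $\tau\zeta_Q\ge0$ be the average of $\Gamma$ over $Q$ minus $\Gamma(p_Q)$. The average of $\log q_i$ over $Q$ is $\log q_i(p_Q)-\zeta_Q$. Jensen's inequality therefore gives

$$\int_Qq_i\,dp\ge k^{-m}e^{-\zeta_Q}q_i(p_Q),\qquad\int_Qq_iq_j\,dp\ge k^{-m}e^{-2\zeta_Q}q_i(p_Q)q_j(p_Q).$$

Set $\mu_Q=k^{-m}e^{-2\zeta_Q}q(p_Q)$. The first inequality shows that $\sum\mu_Q\le\mu$. The second, with (3) and (4), shows that $\sum J(\mu_Q,f)\le2m\tau$ for every $f\in\mathcal F$.

For a convex function on an interval,

$$\text{average}-\text{midpoint value}\le\tfrac18(\text{length})(\text{increase of slope}).\tag{5}$$

Applying (5) to one coordinate at a time gives $\tau\sum k^{-m}\zeta_Q\le mR/(4k^2)$. Take $\tau=mR/(2\beta k^2)$. Since $e^{-2\zeta}\ge1-2\zeta$, the pieces $\mu_Q$ leave a remainder of mass at most $\beta$. Their sum of $J$ is at most $m^2R/(\beta k^2)$.

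We now prove the lemma by induction on $N$, with $\beta=1/648$, $R=\beta^{-1/2}$, and $C=72R/\beta$. The cases $N=1$ and $s(\mu)=0$ are clear. Otherwise normalize so that $|\mu|=s(\mu)=1$ and $\bar\mu=0$, and let $n=\lfloor N/2\rfloor\ge N/3$.

The mass outside the ball of radius $R$ is at most $\beta$. Apply the construction to the part inside, using homogeneity, with $k=\lfloor n^{1/m}\rfloor\ge n^{1/m}/2$. The whole remainder has mass at most $2\beta$, and so it has $s\le1/18$ by Lemma 1(b). Dividing it into $n$ pieces by the induction hypothesis gives

$$e_N(\mu)\le(4R/\beta+C/18)\,m^2n^{-2/m}\le Cm^2N^{-2/m}.\qquad∎$$

Next we need Bronshtein's estimate[3] with its dependence on $m$ made explicit. The proof uses the counting method of Kolmogorov and Tikhomirov. Let $\mathcal F_0=\{f\in\mathcal F\mid f(0)=0\}$.

LEMMA 3. *There is an absolute constant $C_0\ge1$ such that, for all $R,\epsilon>0$, the class $\mathcal F_0$ contains an $\epsilon$-net for the maximum norm on $|a|\le R$ with at most $\exp[(C_0R/\epsilon)^{m/2}]$ members. For $\epsilon\ge R$ the net $\{0\}$ will do.*

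*Proof.* The last assertion is clear. By scaling, assume $R=1>\epsilon$, and put $r=\sqrt\epsilon/2$. The Moreau envelope $\hat f(z)=\min_a\{f(a)+|z-a|^2/2\}$ is convex, and its gradient is 1-Lipschitz and bounded by 1. For $|a|\le1$,

$$f(a)=\max_{|z|\le2}\{\hat f(z)-|z-a|^2/2\},$$

the maximum being attained at $z=a+v(a)$. It thus suffices to approximate $\hat f$ on $|z|\le2$, where $|\hat f|\le3$.

A maximal $r$-separated subset of this ball has at most $(5/r)^m$ points. As the ball is connected, they can be ordered so that each point after the first is within $2r$ of an earlier one. At each point record $\hat f$, rounded to the nearest multiple of $r^2$. Record also $\nabla\hat f$, rounded to the nearest point of a fixed maximal $r$-separated subset of $R^m$.

There are at most $(C/r)^{m+2}$ possible records at the first point. At a later point, the record at an earlier neighbor determines the recorded gradient within $4r$ and the recorded value within $5r^2$. This leaves at most $11\cdot9^m$ possibilities. The logarithm of the number of complete records is therefore at most $(C/r)^m$.

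By Taylor's formula, two envelopes with the same record differ by at most $r^2+2r^2+r^2/2\le\epsilon$ on the ball. Choose one $f$ for each record that occurs. ∎

The next two lemmas share the following setting.

**(S)** We have $m\ge3$, $R=m^4$, and $\sum\sigma_j^2=1$. The measure $\mu$ has finite support in $|a|\le R$, mass at most 1, and $\int a_j^2\,d\mu\le\sigma_j^2$. The numbers $t_1,\dots,t_m\in(0,1]$ take at most $l$ distinct values and satisfy $\max t_j\le m\min t_j$. We write

$$M=(t_1\cdots t_m)^{-1/2},\qquad\Delta=\Big(\sum\sigma_j^2t_j^2\Big)^{1/2}.$$

Both $\Delta$ and $M^{-2/m}$ lie between $\min t_j$ and $\max t_j$. Hence

$$\Delta/m\le M^{-2/m}\le m\Delta.\tag{6}$$

We first find a random piece that has the sharp constant on average. The change of variable in the proof is a scaled form of MINTY's.[15] Expectation over auxiliary randomness is written $\mathbb E$.

LEMMA 4. *Under (S) there exist an integer $T$, with $M\le T\le m^{Cl}M$, and a random function $w$ on the support of $\mu$, with finitely many possible values, such that*

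$$0\le w\le T,\qquad\mathbb Ew(a)=1,\qquad\int w\,d\mu\le2,$$

*and such that every vector function $v$ with $|v|\le1$ satisfies*

$$\mathbb EB(w\mu,v)\le(1+1/m)^2\Delta.\tag{7}$$

*Proof.* We use ROGERS' theorem[16] that, for $0<\delta\le1$, the unit ball of $R^k$ can be covered by at most $Ck^{5/2}\delta^{-k}$ balls of radius $\delta$. (Rogers treats $k\ge9$. For smaller $k$ a comparison of volumes suffices.)

Fix $v$ and define $z_j(a)=t_ja_j/\Delta+v_j(a)$. Then $\int|z|^2d\mu\le4$ and $|z|\le mR+1$. Group the coordinates into blocks $I$ on which $t_j$ has a common value $t_I$.

In the space of block $I$, cover each centered ball of radius $r=m^{-2},2m^{-2},\dots,mR+1$ by balls of radius $r\sqrt{t_I}$, as in Rogers' theorem. For a given $a$, take the least such $r\ge|z_I(a)|$, and assign $z_I(a)$ to a ball of that covering which contains it. Its distance from the center of that ball is at most $\sqrt{t_I}\,(|z_I|+m^{-2})$.

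The assignments in all the blocks together partition the support into at most $T_0$ cells. Here the integer $T_0$ can be chosen independently of $v$, with $M\le T_0\le m^{Cl}M$.

Let $\nu$ be the restriction of $\mu$ to a cell, and let bars denote means over the cell. The inequality $4p'q\le|p+q|^2$ gives

$$B(\nu,v)=\sum_I\int(v_I-\bar v_I)'(a_I-\bar a_I)\,d\nu\le\sum_I\frac{\Delta}{4t_I}\int|z_I-\bar z_I|^2d\nu.$$

Replacing $\bar z_I$ by the center of the assigned ball can only increase the last integral. Summing over the cells and using Minkowski's inequality, we get

$$\sum_\nu B(\nu,v)\le\frac\Delta4\int\sum_I(|z_I|+m^{-2})^2d\mu\le\frac\Delta4(2+m^{-3/2})^2\le(1+1/m)^2\Delta.$$

There are finitely many partitions of the support into at most $T_0$ cells. For each of them the left side is linear in $v$, and $v$ ranges over a compact convex set. By the minimax theorem, one random partition satisfies this bound in expectation for every $v$.

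Divide each cell measure $\nu$ of the random partition into $\lceil T_0|\nu|\rceil$ identical parts. This gives at most $T=2T_0$ parts, each of mass at most $1/T_0$. Add zero parts to make exactly $T$, select one uniformly at random, and let $w\mu$ be $T$ times the selected part. The first three properties are immediate, and (7) follows from the homogeneity of $B$. ∎

The main step is to pass from an average bound for each $f$ to one decomposition that serves all $f$. Direct approximation of $f$ by a net would lose the constant, because the net we can afford is coarser than $\Delta$. We use convexity to control the difference between $f$ and its approximation from one side.

LEMMA 5. *Under (S) there exist $n\le m^{Cl}M$ nonnegative measures $\mu_i$ such that $\sum\mu_i\le\mu$, the remainder $\mu-\sum\mu_i$ has mass at most $3m^{-8}$, and*

$$\sum_iJ(\mu_i,f)\le(1+C/m)\Delta\qquad\text{for all }f\in\mathcal F.$$

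*Proof.* Take $n=m^{16}T$ independent copies $w_1,\dots,w_n$ of the function $w$ of Lemma 4, in the manner of Maurey's empirical method. Let $c$ be the mean of $w\mu$, so that $|c|\le R$. For a function $\xi$ of $w$, let $\hat E\xi$ be its sample average and put $D\xi=\hat E\xi-\mathbb E\xi$. We use three standard inequalities.

*(i) Bernstein's maximal inequality* (reference 17, Lemmas 2.2.9 and 2.2.10). If each of $k$ variables satisfies $|\xi|\le\beta$ and $\mathbb E\xi^2\le V$, and $H=\log(2k)$, then

$$\mathbb E\max|D\xi|\le C[(VH/n)^{1/2}+\beta H/n].$$

*(ii) The Vapnik–Chervonenkis–Dudley inequality* (reference 17, Theorems 2.6.4 and 2.14.1). For a scalar $\xi$ and a $k$-vector $z$, both functions of $w$, and with $S$ ranging over the open half-spaces of $R^k$,

$$\mathbb E\sup_S|D[\xi1_S(z)]|\le C(k\,\mathbb E\xi^2/n)^{1/2}.$$

*(iii) McDiarmid's inequality.*[14] If changing one $w_i$ changes a statistic $W$ by at most $\beta$, then $\mathbb Ee^{\lambda(W-\mathbb EW)}\le e^{n\beta^2\lambda^2/8}$ for all real $\lambda$.

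Put $\epsilon=C_0RM^{-2/m}$. By (6), $\Delta\le\epsilon\le C_0m^5\Delta$. For $k=0,1,\dots$ let $\mathcal N_k$ be the $4^k\epsilon$-net of Lemma 3, stopping with the net $\{0\}$ as soon as $4^k\epsilon\ge R$. Then $\log\#\mathcal N_k\le2^{-km}M$. Before the last level we also have $2^{-km}M\ge1$.

*Step 1: functions in the net.* Let $U=\max_{f_0\in\mathcal N_0}|DJ(w\mu,f_0)|$. Before the last level, link each $f\in\mathcal N_k$ to some $\tilde f\in\mathcal N_{k+1}$ within $4^{k+1}\epsilon$, and put $\xi=J(w\mu,f)-J(w\mu,\tilde f)$.

Since $w\mu$ has mass at most 2, we have $|\xi|\le4^{k+2}\epsilon$. Both terms of $\xi$ are nonnegative and, by (7), have expectation at most $2\Delta$. Hence $\mathbb E|\xi|\le4\epsilon$ and $\mathbb E\xi^2\le4^{k+3}\epsilon^2$. Summing (i) over the levels, and using $m\ge3$, gives

$$\mathbb EU\le C\epsilon\sum_{k\ge0}\big[2^{k(1-m/2)}(M/n)^{1/2}+2^{k(2-m)}M/n\big]\le C\epsilon m^{-8}.\tag{8}$$

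*Step 2: truncated tangent planes.* Let $\chi(u)=\max\{-2\epsilon,\min(u,2\epsilon)\}$. For $f_0\in\mathcal N_0$, a point $a$ of the support, and $p\in R^m$, define

$$\xi(f_0,a,p)=w(a)\,\chi[p'(a-c)-f_0(a)+f_0(c)],$$

$$W(f_0)=\int\sup_p|D\xi(f_0,a,p)|\,d\mu(a).$$

We have $\chi(u)=-2\epsilon+\int_{-2\epsilon}^{2\epsilon}1_{\{u>r\}}dr$. For fixed $f_0$ and $a$, the condition that the argument of $\chi$ exceed $r$ places the vector $(c,f_0(c))$ in an open half-space of $R^{m+1}$. The constant term is covered by a half-space containing all values of this vector. Since $\mathbb Ew(a)^2\le T$, inequality (ii) gives

$$\mathbb EW(f_0)\le C\epsilon(mT/n)^{1/2}\le C\epsilon m^{-7}.$$

Replacing $w_i$ by $\tilde w_i$ changes $W(f_0)$ by at most $(2\epsilon/n)\int(w_i+\tilde w_i)\,d\mu\le8\epsilon/n$. Let $W^*=\max_{f_0\in\mathcal N_0}W(f_0)$. Since $\log\#\mathcal N_0\le M$, inequality (iii) gives

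$$\mathbb EW^*\le C\epsilon m^{-7}+C\epsilon(M/n)^{1/2}\le C\epsilon m^{-7}.\tag{9}$$

*Step 3: choice of the sample.* Let $Y=\int|\hat Ew(a)-1|\,d\mu$. Then $\mathbb EY\le(T/n)^{1/2}=m^{-8}$. By (8), (9), and Markov's inequality, there is a sample for which

$$U+W^*\le C\Delta/m,\qquad Y\le3m^{-8}.$$

Fix such a sample.

*Step 4: an arbitrary convex function.* Since $J$ ignores additive constants, it suffices to consider $f\in\mathcal F_0$. Let $v(a)$ be subgradients of $f$. Choose $f_0\in\mathcal N_0$ within $\epsilon$ of $f$, and put

$$d=f-f_0,\qquad X=v(a)'(a-c)-f_0(a)+f_0(c).$$

The number $d(a)-d(c)$ lies in $[-2\epsilon,2\epsilon]$, and by the convexity of $f$ it is at most $X$. In particular $X\ge-2\epsilon$. Therefore

$$d(a)-d(c)\le\chi(X)\le X.$$

Multiply by $w(a)$ and integrate. Using the first inequality under $\hat E$ and the second under $\mathbb E$, we obtain

$$\begin{aligned}\hat EJ(w\mu,d)&\le\int\hat E\xi[f_0,a,v(a)]\,d\mu\\&\le W^*+\int\mathbb E\xi[f_0,a,v(a)]\,d\mu\\&\le W^*+\mathbb EB(w\mu,v)-\mathbb EJ(w\mu,f_0).\end{aligned}$$

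Adding $\hat EJ(w\mu,f_0)$ and using (7) gives

$$\hat EJ(w\mu,f)\le(1+1/m)^2\Delta+W^*+U\le(1+C/m)\Delta.$$

Finally put $\mu_i=w_i\mu/[n\max(1,\hat Ew)]$. These measures sum to $\min(1,\hat Ew)\mu$, so the remainder has mass at most $Y$. By Lemma 1(b), $\sum J(\mu_i,f)\le\hat EJ(w\mu,f)$. ∎

From now on $\mu$ is the distribution of $b$.

THEOREM 1. *There is an absolute constant $C_1$ with the following property. Let $m\ge3$, and let $t_1,\dots,t_m\in(0,1]$ take at most $l$ distinct values, with $\max t_j\le m\min t_j$. If $N\ge m^{C_1l}(t_1\cdots t_m)^{-1/2}$, then*

$$e_N(\mu)\le(1+C/m)\Big(\sum\sigma_j^2t_j^2\Big)^{1/2}.$$

*Proof.* Translate and scale so that $Eb=0$ and $\sigma=1$. By Lemma 1(c) we may assume that $\mu$ has finite support and component variances at most $\sigma_j^2$.

The mass outside $|a|\le m^4$ is at most $m^{-8}$. Apply Lemma 5 to the part inside. The whole remainder has mass at most $4m^{-8}$, and hence $s\le2m^{-4}$. By Lemma 2 and (6), it can be divided into $\lceil M\rceil$ pieces at an additional cost of at most $Cm^{-2}M^{-2/m}\le C\Delta/m$. ∎

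For unequal variances we use the reverse water-filling rule of rate-distortion theory. Define $\theta\in(0,\max\sigma_j]$ and $\Delta_N$ by

$$\prod_j\max(1,\sigma_j/\theta)=N^2,\qquad\Delta_N=\Big[\sum_j\min(\sigma_j,\theta)^2\Big]^{1/2}.\tag{10}$$

When the $\sigma_j$ are equal, $\Delta_N=\sigma N^{-2/m}$.

THEOREM 2. *For all $m,N\ge1$ and every distribution with $0<\sigma<\infty$,*

$$e_N(\mu)<\Big[1+C\frac{\log(2m)}m\Big]\sigma N^{-2/m}.\tag{11}$$

*If in addition $\max\sigma_j\le\rho\min\sigma_j$, then*

$$e_N(\mu)<\Big[1+C_\rho\frac{\log(2m)}{\sqrt m}\Big]\Delta_N.\tag{12}$$

*Proof.* It suffices to prove weak inequalities and then enlarge the constants.

For $m\le2$, (11) follows from Lemma 2. For $m\ge3$ we claim that

$$e_N(\mu)\le(1+C/m)\,m^{2C_1/m}\sigma N^{-2/m},$$

which implies (11). If $N<m^{C_1}$, the claim follows from $e_N(\mu)\le\sigma$. Otherwise apply Theorem 1 with every $t_j=(m^{C_1}/N)^{2/m}$.

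For (12), put $t_j=\min(1,\theta/\sigma_j)$, so that $\prod t_j=N^{-2}$ and $\Delta_N^2=\sum\sigma_j^2t_j^2$. The arithmetic-geometric mean inequality gives $\Delta_N\ge\sigma N^{-2/m}/\rho$. In view of (11), we may therefore assume that $m$ is large in terms of $\rho$. Let

$$l=\lceil\sqrt m\log\rho\rceil+2,\qquad P=m^{C_1l},\qquad\tilde t_j=t_j^{1-\lambda},\qquad\tilde\Delta^2=\sum\sigma_j^2\tilde t_j^{\,2},$$

where $\lambda=1$ if $N\le P$, and $\lambda=\log P/\log N$ otherwise.

Then $\sum\log(\tilde t_j/t_j)\le2\log P$. The numbers $\sigma_j\tilde t_j=\sigma_j^\lambda\min(\sigma_j,\theta)^{1-\lambda}$ are within a ratio $\rho$ of one another, so each has square at most $\rho^2\tilde\Delta^2/m$. Hence

$$\tilde\Delta^2-\Delta_N^2\le2\sum\sigma_j^2\tilde t_j^{\,2}\log(\tilde t_j/t_j)\le4\rho^2\tilde\Delta^2(\log P)/m.$$

For large $m$ this gives $\tilde\Delta\le(1+C_\rho m^{-1/2}\log m)\Delta_N$.

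If $\lambda=1$, then $e_N(\mu)\le\sigma=\tilde\Delta$, and we are done. Otherwise $\prod\tilde t_j^{-1/2}=N/P$. Round each $\tilde t_j$ up to the nearest integer power of $e^{-1/\sqrt m}$. The rounded numbers lie in $(0,1]$, take at most $l$ values, and are within a ratio $e\rho\le m$ of one another. Theorem 1 now gives $e_N(\mu)\le(1+C/m)e^{1/\sqrt m}\tilde\Delta$, and (12) follows. ∎

## SHARPENING OF THE MEAN-VALUE BOUNDS

WE RETURN to problem (1) and state the main result.

THEOREM 3. *Let $0<\sigma<\infty$ and $N\ge1$. Let $\omega$ be the right side of (11) or, when $\max\sigma_j\le\rho\min\sigma_j$, the smaller of the right sides of (11) and (12). There is a random vector $b_N$ with at most $N$ values, chosen without reference to $\varphi,\psi,g,h$, such that every problem (1) satisfying (A) and (B) obeys*

$$\begin{aligned}\min_xE\gamma(b_N,x)+L\omega&\ge E\gamma(b,\bar x_N)\ge\min_xE\gamma(b,x)\\&\ge\min_xE\gamma(b_N,x)\ge E\min_x\gamma(b_N,x)\end{aligned}\tag{13}$$

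*and*

$$\begin{aligned}E\min_x\gamma(b_N,x)+L\omega&\ge E\min_x\gamma(b,x)\\&\ge E\min_x\gamma(b_N,x)\ge\min_x\gamma(Eb,x).\end{aligned}\tag{14}$$

*Here $\bar x_N$ minimizes $E\gamma(b_N,x)$. Condition (B) is needed only for the first inequality of each chain.*

*Proof.* By Theorem 2 there is a decomposition $\mu=\mu_1+\cdots+\mu_N$ with $\sum J(\mu_i,f)\le\omega$ for all $f\in\mathcal F$. Discard the zero pieces, and let $b_N$ take the value $\bar\mu_i\in\Omega$ with probability $|\mu_i|$. Then $Eb_N=Eb$. For each convex $f$ on $\Omega$, Jensen's inequality gives $Ef(b)\ge Ef(b_N)\ge f(Eb)$.

A convex $L$-Lipschitz function $f$ on $\Omega$ extends to one on $R^m$ by the formula $\inf_{a\in\Omega}\{f(a)+L|b-a|\}$. Linear terms contribute nothing to $J$. Therefore (B) gives

$$0\le E\gamma(b,x)-E\gamma(b_N,x)\le L\omega\qquad\text{for all }x\in K,\tag{15}$$

and the same inequalities hold for $\alpha$. This proves (14).

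The first inequality of (13) is (15) at $x=\bar x_N$. The second holds because $\bar x_N$ is feasible. The third follows from (15) by minimizing over $x$, and the fourth from $\gamma(b_N,x)\ge\alpha(b_N)$. ∎

For $N=1$ we have $b_N=Eb$. Theorem 3, together with the elementary middle inequality of (2), then gives back (2). In general the values of $b_N$ are the conditional means of $b$ given a possibly randomized classification into $N$ classes.

Once $b_N$ is known, the interval for the two-stage value requires one $N$-scenario program, whose solution $\bar x_N$ is within $L\omega$ of optimal. The interval for the wait-and-see value requires $N$ deterministic programs of the original size.

We next show that Theorem 3 is sharp. By an *$N$-point procedure* we mean a deterministic rule that knows $L$ and the distribution of $b$, and learns about the problem only through at most $N$ queries. A query is a pair $(b_i,x_i)$, which may depend on the earlier answers. The answer is $\gamma(b_i,x_i)$ together with some subgradient with respect to $b$. The rule must return an interval containing $\min_xE\gamma(b,x)$ for every problem satisfying (A) and (B), whichever subgradients it receives.

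The proof perturbs a quadratic between the query points, a familiar device for convex functions.[2,8] In the normal case it also uses the tilted-information argument of KOSTINA and VERDÚ.[9]

THEOREM 4. *Let $L>0$. For every $N$-point procedure there is a problem satisfying (A) and (B) on which the returned interval has length at least*

*(a) $[m/(m+2)]^{1/2}L\sigma N^{-2/m}$, if $b$ is uniform on the unit ball;*

*(b) $[1-C_\rho\log(2m)/\sqrt m]\,L\Delta_N$, if $b$ has independent normal components with $\max\sigma_j\le\rho\min\sigma_j$.*

*The same lower bounds hold for $L\omega$ whenever some $N$-valued $b_N$ satisfies (13), or (14), for all such problems.*

*Proof.* For $f\in\mathcal F$ consider the problem with $\varphi=0$, $g=0$, $h(y)=y$, and $\psi(y)=L[f(y)+2\sum y_j]$. Since $\psi$ is increasing, $\gamma(b,x)=\psi(b)$. Thus (A) and (B) hold on $R^m$, and the two-stage and wait-and-see values both equal $E\psi(b)$.

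Let $A$ be a positive definite matrix, and run the procedure on

$$f(a)=\max_{|p|\le1}\{p'a-\tfrac12p'A^{-1}p\}.$$

We may suppose that it makes exactly $N$ queries $b_i$. Let $p_i$ be the maximizer at $b_i$, which is the gradient of $f$ there. Define

$$\delta(p)=\min_i(p-p_i)'A^{-1}(p-p_i),$$

$$f_-(a)=\max_i\{p_i'a-\tfrac12p_i'A^{-1}p_i\},\qquad f_+(a)=\max_{|p|\le1}\{p'a-\tfrac12p'A^{-1}p+\tfrac12\delta(p)\}.$$

Both functions belong to $\mathcal F$, and $f_-\le f\le f_+$. The optimality of $p_i$ implies, for $|p|\le1$, that

$$p'b_i-\tfrac12p'A^{-1}p\le f(b_i)-\tfrac12(p-p_i)'A^{-1}(p-p_i).$$

Hence $f_-,f,f_+$ agree at $b_i$ and have the common subgradient $p_i$ there. The procedure cannot distinguish them, so its interval has length at least $L\,E[f_+(b)-f_-(b)]$. Taking the $b_i$ to be the values of $b_N$ gives the same bound for $L\omega$.

If $|Aa|\le1$, then $f_-(a)=\frac12a'Aa-\frac12\delta(Aa)$, while the choice $p=Aa$ gives $f_+(a)\ge\frac12a'Aa+\frac12\delta(Aa)$. With $c_i=A^{-1}p_i$ we obtain

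$$E[f_+(b)-f_-(b)]\ge E\big[1_{\{|Ab|\le1\}}\min_i(b-c_i)'A(b-c_i)\big].\tag{16}$$

In case (a) take $A$ to be the identity. The probability that $\min|b-c_i|^2\le u$ is at most $Nu^{m/2}$. The right side of (16) is therefore at least

$$\int_0^{N^{-2/m}}(1-Nu^{m/2})\,du=\frac m{m+2}N^{-2/m}.$$

Since $\sigma^2=m/(m+2)$, this proves (a).

In case (b) translate so that $Eb=0$. Let $\Lambda$ be the diagonal matrix with entries $t_j=\min(1,\theta/\sigma_j)$, where $\theta$ is given by (10). For every vector $c$,

$$E\exp\Big[\frac{|\Lambda b|^2-(b-c)'\Lambda(b-c)}{2\theta^2}\Big]\le\prod_jt_j^{1/2}=\frac1N.$$

Indeed, the expectation factors over the coordinates. A coordinate with $\sigma_j>\theta$ contributes exactly $t_j^{1/2}$. Any other coordinate, at which $c$ has component $u$, contributes $\exp[u^2(\sigma_j^2-\theta^2)/(2\theta^4)]\le1$.

Put $Z=[|\Lambda b|^2-\min_i(b-c_i)'\Lambda(b-c_i)]/(2\theta^2)$. Summing over the $N$ centers gives $Ee^Z\le1$, and hence $E\max(Z,0)\le1$.

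Now take $A=\Lambda/r$, with $r=\Delta_N+2\theta[\log(2m)]^{1/2}$. We have $E|\Lambda b|^2=\Delta_N^2$ and $E|\Lambda b|^4\le3\Delta_N^4$. The components of $\Lambda b$ have standard deviations at most $\theta$, so Gaussian concentration gives $\Pr(|\Lambda b|>r)\le(2m)^{-2}$. By Schwarz's inequality, the right side of (16) is at least

$$\frac{E[|\Lambda b|^21_{\{|\Lambda b|\le r\}}]-2\theta^2}{r}\ge\frac{(1-1/m)\Delta_N^2-2\theta^2}{r}.$$

Finally, $\min(\sigma_j,\theta)\ge\theta/\rho$ for every $j$, so that $\theta\le\rho\Delta_N/\sqrt m$. This proves (b). ∎

For fixed $\rho$, Theorems 3 and 4(b) show that the worst-case length with prescribed component variances is $[1+o(1)]L\Delta_N$ as $m\to\infty$, uniformly in $N$. Independent normal components are asymptotically the least favorable case. When only $\sigma$ is prescribed, we obtain the following count.

COROLLARY 1. *For $0<\epsilon<1$, let $N(m,\epsilon)$ be the least $N$ such that every distribution of finite variance on $R^m$ admits an $N$-valued $b_N$ satisfying (13) and (14), with $\omega=\epsilon\sigma$, for all problems obeying (A) and (B). Then*

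$$e^{-1/2}\,\epsilon^{-m/2}\le N(m,\epsilon)\le(2m)^C\epsilon^{-m/2}.$$

*Proof.* The upper bound follows from Theorem 3, because $[1+C\log(2m)/m]^{m/2}\le(2m)^{C/2}$. The lower bound follows from Theorem 4(a), because $(1+2/m)^{m/4}\le e^{1/2}$. ∎

These lower bounds concern intervals that are certain to be correct. They do not apply to statistical confidence intervals.

## NUMERICAL EXAMPLE

THE FORM of (13) and (14) can be seen in the example of reference 13. The cost is $x^2+2y^2$, the constraints are $x+y\ge b$, $0\le x\le100$, $y\ge0$, and $b$ is uniform on $[70,80]$. Thus $m=1$, $\sigma^2=25/3$, and

$$\gamma(b,x)=x^2+2[\max(b-x,0)]^2,\qquad\alpha(b)=\tfrac23b^2.$$

The derivative of each of these functions with respect to $b$ varies by at most 40 on $[70,80]$, so (B) holds with $L=20$.

In one dimension we can choose the scenarios directly. Let $b_N$ be the midpoint of the one among $N$ equal subintervals that contains $b$. By (5), inequality (15) and its analogue for $\alpha$ hold with $L\omega=50/N^2$, which is about $0.87\,L\sigma N^{-2}$. The variance of $b_N$ is $\frac{25}3(1-N^{-2})$, and $\bar x_N=50$. Hence

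$$\min_xE\gamma(b_N,x)=3750+\tfrac{50}3(1-N^{-2}),\qquad E\min_x\gamma(b_N,x)=3750+\tfrac{50}9(1-N^{-2}).$$

| $N$ | Interval for the two-stage value | Interval for the wait-and-see value |
|---|---|---|
| 1 | 3750.00 to 3800.00 | 3750.00 to 3800.00 |
| 2 | 3762.50 to 3775.00 | 3754.17 to 3766.67 |
| 4 | 3765.63 to 3768.75 | 3755.21 to 3758.33 |

The exact values are 3766.67 and 3755.56. With four scenarios the two intervals are already disjoint, which certifies that advance knowledge of $b$ has positive value.
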